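# Crossing the density chasm: how many fake samples and rounds does density estimation by classification need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density can be estimated by training a classifier to separate $n$ real observations from $m$ fake ones. Existing guarantees carry a factor that is exponential in the range $\Delta$ of the log-density, and $\Delta$ typically grows linearly with the dimension. A natural remedy is to simulate new fakes from the current fit and classify again. We determine what this can achieve. For model classes of log-cardinality $H$ and $R\ge2$ rounds, the minimax squared Hellinger risk is

$$1\wedge\Big\{\frac Hn+\frac Hm+e^{\Delta/2}\Big(\frac Hm\Big)^{R/2}\Big\},$$

where $H$ is read up to factors polynomial in $\Delta$, $R$ and $\log(nm)$. With one round, the last term is $e^\Delta H/m$. About $\Delta/\log(m/H)$ rounds are therefore necessary and sufficient to remove the exponential factor. The upper bound is attained by a cascade of logistic regressions and allows misspecification. The lower bound covers all structure-agnostic procedures, and exponential families also require a nearly linear number of rounds. With more rounds and polynomially many fakes, the risk $H/n$ is attained with a universal constant.

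## 1 Introduction

Many flexible models, deep networks among them, specify a density only up to an intractable normalizing constant. Classification avoids this constant. One draws fake observations from a reference distribution, trains a classifier to separate them from the real ones, and reads the density off the fitted odds (Gutmann and Hyvärinen, 2012). Dai et al. (2025) analyze this method, under the name CINDES, for uniform fakes and ReLU networks. They show that it attains the rates of nonparametric regression without being told the structure of the density. They also pair it with a simulator that samples from the fitted model.

Their bound contains a constant that is polynomial in $e^\Delta$, where $\Delta$ is the range of the log-density. For a product of $d$ copies of a non-uniform density, $\Delta$ is proportional to $d$. The dimension thus leaves the exponent of the rate but returns in the constant. The cause is the *density chasm* (Rhodes et al., 2020): almost no fake falls where the real data lie. Gaussian fakes with matched moments have the same problem (Lee et al., 2023).

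Two remedies are common. The first inserts intermediate distributions between the reference and the data (Rhodes et al., 2020). Chehab et al. (2023) prove its benefit for estimating one normalizing constant, given samples along the path. The second alternates between fitting and simulating new fakes (Geyer and Thompson, 1992; Welling et al., 2002; Tu, 2007; Gao et al., 2020).

Theory for the second remedy is limited. Cranko and Nock (2019) prove convergence under weak-learning assumptions on each classifier. De et al. (2015) learn uniform distributions on certain Boolean sets by combining online learning with counting and sampling algorithms. In a related oracle model, Golowich et al. (2026) bound the number of approximate density queries needed to sample from a member of a known class. To our knowledge, no earlier work determines the trade-off among real samples, fake samples and rounds.

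### 1.1 Our contribution

1. We propose a cascade of weighted logistic regressions that crosses the chasm for an arbitrary model class. It needs no convexity, overlap or weak-learning assumption (Theorem 1).
2. We prove a matching lower bound, which gives the formula in the abstract (Theorem 2). It holds even if every fake is drawn from its own data-dependent distribution.
3. We show that linear exponential families still require about $\Delta/\log(mR)$ rounds (Theorem 3).
4. We show that $O(\Delta+\log n)$ rounds and polynomially many fakes give an oracle inequality with a universal constant (Theorem 4).

**Organization.** Section 2 gives the setup and the method, Section 3 the theorems, and Section 4 the rates for structured densities in growing dimension. The proofs are in the Appendix.

**Notation.** Densities and unmarked integrals are taken with respect to a reference probability measure $\nu$. For a positive function $w$, let $[w]=w/\int w$. Put $h^2(p,q)=\int(\sqrt p-\sqrt q)^2\le2$. We write $Pf$ for the integral of $f$ under $P$, and $a\wedge b$ and $a\vee b$ for the minimum and maximum. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between occurrences.

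## 2 Density Estimation with Adaptive Fakes

### 2.1 Setup

We observe i.i.d. points $Y_1,\dots,Y_n$ with law $P_0$ and density $p_0$ on $(\mathcal Y,\nu)$. The model is a family of functions $\mathcal G=\{g_\theta:\theta\in\Theta\}$, and $g$ represents the density $[e^g]$. The approximation error is

$$\eta=\min_{g\in\mathcal G}\int\frac{(p_0-[e^g])^2}{[e^g]}.$$

If some $g$ is within $a\le1$ of $\log p_0$ in the supremum norm, up to an additive constant, then $\eta\le Ca^2$.

Fakes are needed because we can evaluate the models but cannot integrate them. The next definition expresses this restriction. Call $(g_\theta(y))_{\theta\in\Theta}$ the *profile* of the point $y$. Throughout, $n,m\ge2$, $R\ge1$, $\Delta\ge1$, and $L$ is any number with

$$L\ge\Delta+R\log(2nm).$$

**Definition 1 (Structure-agnostic procedure).** A *weight* is a positive function $w$ of the profile with $\sup w/\inf w\le e^L$. An $(n,m,R)$-procedure first receives the profiles of the real points. In each of $R$ rounds, it names $m$ weights and receives the profile of one independent draw from each of the corresponding densities $[w]$. It then names a final weight $\hat w$, and its estimate is $\hat p=[\hat w]$. Its choices may be randomized and may depend on the real data and on all earlier rounds.

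The definition places no limit on computation. Unconditional CINDES is the case $R=1$, $m=n$, $w\equiv1$. Since the weights within a round may differ, an entire annealing ladder fits into one round.

### 2.2 Background

Our basic step is logistic regression with an offset and a class weight. Take a weight $w$, a number $t>0$, real points $Y_1,\dots,Y_k$, and fakes $\tilde Y_1,\dots,\tilde Y_m$ drawn from $[w]$. Define

$$D_{g,c}=\frac{e^{g+c}}{e^{g+c}+tw},\qquad \hat{\mathsf L}(D)=-\frac1k\sum_{i=1}^k\log D(Y_i)-\frac tm\sum_{i=1}^m\log\{1-D(\tilde Y_i)\}.$$

Let $\mathsf{Fit}(w,t)$ denote a minimizer of $\hat{\mathsf L}(D_{g,c})$ over $g\in\mathcal G$ and $c\in\mathcal C=n^{-1}\mathbb Z\cap[-L,L]$. The intercept $c$ absorbs the unknown normalizing constants.

The Bayes classifier is $p_0/(p_0+t[w])$. Thresholding the fit at $1/2$ therefore estimates the set $\{p_0>t[w]\}$, where the fakes are too sparse. Lemma 1 in the Appendix shows that the real mass lost from well inside this set is at most of order $\eta+H/k+tH/m$.

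### 2.3 Our Method

One could restrict the fakes to the accepted set and repeat, as in a detection cascade (Viola and Jones, 2001). The difficulty is the choice of $t$. The value $t\approx m/H$ shrinks the set quickly but may discard a constant fraction of the real mass. The value $t\approx\epsilon m/H$ discards only mass $\epsilon$ but is slower by the factor $\epsilon$ in every round.

We use all intermediate values at once and give each point a *level*. A point rejected by a fast classifier moves to a lower level and stays in the cascade. At level $a$, the real mass not yet covered by fakes is at most $a$, so even the reliable classifiers shrink that level quickly. A surviving point then loses the factor $\epsilon$ at most once over the whole run.

We also add $1$ to each weight. This defensive mixture (Hesterberg, 1995) keeps the unknown normalizing constants within a known range.

> **Algorithm 1 (Classification cascade).**
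>
> **Input:** $R\ge2$, $H$, and an accuracy $\epsilon\in\{1,\frac12,\frac14,\dots\}$.
>
> 1. Set $\mathcal A=\{1,\frac12,\dots,\epsilon\}$, $K=m/(700RH)$ and $\Lambda=K/(17\log^2m)$. Form $R$ disjoint batches of $\lfloor n/R\rfloor$ real points, one for each round. Set $\ell_0\equiv1$ and $w_0\equiv2$.
> 2. For $r=1,\dots,R-1$, draw $m$ fakes from $[w_{r-1}]$ and compute $D_{r,a}=\mathsf{Fit}(w_{r-1},aK)$ for every $a\in\mathcal A$. With the convention $\max\varnothing=0$, set
> $$\ell_r(y)=\max\{a\in\mathcal A:\ a\le\ell_{r-1}(y),\ D_{r,a}(y)>\tfrac12\},\qquad w_r=1+\Lambda^r\ell_r.$$
> 3. Set $\bar w=\max_{r<R}w_r$ and $t=6R\epsilon K$. Draw $m$ fakes from $[\bar w]$ and let $(\hat g,\hat c)$ be the parameters of $\mathsf{Fit}(\bar w,t)$.
>
> **Output:** $\hat p=[e^{\hat g+\hat c}\wedge t\bar w]$.

The final truncation removes any spikes of $e^{\hat g}$ in regions that the fakes did not visit.

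## 3 Theory

**Condition 1 (Model class).** The class $\mathcal G$ is finite, its members take values in $[0,\Delta]$, and $H\ge\log|\mathcal G|\vee\log(2nmL)$.

This covers networks with quantized weights and supremum-norm nets of infinite classes. We impose no further condition on $p_0$ or $\nu$.

**Theorem 1 (Classification cascade).** *Assume Condition 1 and*

$$\epsilon\ge\Big(60R\eta+\frac{1320R^2H}{n}\Big)\vee\frac{72}\Lambda.\tag{1}$$

*Then Algorithm 1 is an $(n,m,R)$-procedure, and with probability at least $1-1/n$,*

$$h^2(p_0,\hat p)\le9\epsilon+8P_0\big(p_0>3\epsilon^2\Lambda^R\big).$$

*If also $\epsilon^2\Lambda^R\ge e^\Delta$, the right side is at most $10\epsilon$.*

Each round thus multiplies the largest density that can be handled by $\Lambda\approx m/H$. The next theorem shows that this speed and the power $\epsilon^2$ are both optimal.

Let $\nu$ be uniform on $[0,1]^d$ and let $|\Theta|=\lfloor e^H\rfloor$. Define

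$$\mathfrak M_R=\inf\ \sup\ \mathbb E\,h^2(p_0,\hat p).$$

The infimum is over $(n,m,R)$-procedures. The supremum is over families $(g_\theta)$ with values in $[0,\Delta]$ and over targets $p_0=[e^{g_\theta}]$. Put

$$\Psi_1(x)=e^\Delta x,\qquad\Psi_R(x)=x+e^{\Delta/2}x^{R/2}\quad(R\ge2).$$

**Theorem 2 (Minimax trade-off).** *If $H\ge CRL$, then*

$$c\Big[1\wedge\Big\{\frac Hn+\Psi_R\Big(\frac{c}{R^2L}\cdot\frac Hm\Big)\Big\}\Big]\le\mathfrak M_R\le C\Big\{\frac{R^2H}n+\Psi_R\Big(CR\log^2m\cdot\frac Hm\Big)\Big\}.$$

**Remark 1.** Dai et al. (2025) suggest that more than $n$ fakes bring no benefit. At the level of rates, this is correct when $\Delta$ is a constant. In general, a single round keeps improving until $m\approx e^\Delta n$, and choosing its weights from the real data does not avoid this cost. A second round replaces $e^\Delta$ by $e^{\Delta/2}$.

**Corollary 1 (Threshold for the number of rounds).** *Let $m=n\to\infty$, $H=n^{\kappa+o(1)}$ with $0<\kappa<1$, and $L=n^{o(1)}$. Suppose that $R_*=\Delta/\log(n/H)\to\infty$, and fix $\delta>0$.*

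- *If $R\le(1-\delta)R_*$, then $\mathfrak M_R\ge c$ for all large $n$.*
- *If $R\ge(1+\delta)R_*$, then $\mathfrak M_R=n^{o(1)}H/n$.*

One might expect fewer rounds for exponential families, where the log-likelihood is concave. For a known discrete energy, about $\sqrt\Delta$ adaptively chosen temperatures suffice to estimate the normalizing constant (Štefankovič et al., 2009). There is no such acceleration when the energy must be learned. In the next theorem $g_\theta=\theta^\top\phi$, so the profile of $y$ is identified with $\phi(y)\in\mathbb R^{d_\phi}$.

**Theorem 3 (Exponential families).** *Suppose that $d_\phi\ge CL^5$ and $R+1\le\Delta/\log(CmR)$. For every $(n,m,R)$-procedure, there are a bounded map $\phi:[0,1]^d\to\mathbb R^{d_\phi}$ and a vector $\|\theta\|_2\le1$ such that*

$$p_0=[e^{\theta^\top\phi}]\le e^\Delta\qquad\text{and}\qquad\mathbb E\,h^2(p_0,\hat p)\ge1.$$

The required $d_\phi$ is only polylogarithmic in $n$, so this failure is not caused by a shortage of real data.

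Theorem 1 loses powers of $R$ in the terms $\eta$ and $H/n$. A different construction of the fakes removes this loss, at the price of a factor $\log n$ in the number of rounds.

**Theorem 4 (Universal constant).** *Assume Condition 1. Let $K\ge C$, $R\ge C(1+\Delta/\log K)\log n$ and $m\ge CK^2R^2n^2$. Then some $(n,m,R)$-procedure, which does not depend on $\eta$, satisfies*

$$h^2(p_0,\hat p)\le C\Big(\eta+\frac Hn\Big)$$

*with probability at least $1-1/n$.*

The choice $K\asymp n$ gives $R\asymp\Delta+\log n$ and $m$ polynomial in $n$ and $\Delta$. The order $H/n$ cannot be improved even if every normalizing constant is known.

**Remark 2 (Scope).** We count samples and rounds and treat the simulator as an oracle. If each fake is accurate to $\zeta$ in total variation, the failure probabilities in Theorems 1 and 4 increase by at most $mR\zeta$. Simulation and empirical risk minimization can both be computationally hard, and we make no claim about running time. The lower bounds concern the worst model class under Definition 1. They do not restrict methods that use the coordinates of $y$ or derivatives in $y$, such as pseudo-likelihood and score matching.

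## 4 Examples and Convergence Rates

Let $\mathcal H$ be a class of functions from $[0,1]^{d^\star}$ to $[0,1]$ whose supremum-norm entropy at each scale $a\in(0,1)$ is at most $C_0a^{-1/\alpha^\star}$. Consider densities on $[0,1]^d$ of the form

$$p_0(y)\propto\exp\Big\{\sum_{j=1}^sf_j(y_{J_j})\Big\},\qquad f_j\in\mathcal H,\quad|J_j|=d^\star,\tag{2}$$

where the functions $f_j$ and the index sets $J_j$ are unknown. Both structures studied by Dai et al. (2025) fit this form.

- **Factorizable structure.** If $\mathcal H$ is a $\beta$-Hölder ball, then (2) is a Markov random field and $\alpha^\star=\beta/d^\star$ (Kolmogorov and Tikhomirov, 1959).
- **Compositional structure.** If $\mathcal H$ is a hierarchical composition model with bounded Lipschitz components, we can cover each component separately. Then $\alpha^\star$ is the smallest ratio of smoothness to input dimension among the components.

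**Corollary 2.** *Let $p_0$ satisfy (2) with $d\le n$. There is a procedure that uses $O(1+s/\log n)$ rounds of $n$ fakes and, with probability at least $1-1/n$, achieves*

$$h^2(p_0,\hat p)=O\big(s^3\,n^{-2\alpha^\star/(2\alpha^\star+1)}\log^2n\big).$$

*Whenever this bound is nontrivial, the procedure is Algorithm 1. The implied constants depend only on $(d^\star,\alpha^\star,C_0)$.*

A field of bounded degree has $s=O(d)$, so the bound is polynomial in the dimension. The corresponding constant in Dai et al. (2025) can be $e^{\Theta(d)}$. The diffusion-model bounds of Fan et al. (2025) also treat the dimension and the density bounds as constants. Kumar and Deb (2026) obtain polynomial dependence for categorical fields using discrete diffusions. Algorithm 1 uses the structure only through $H$ and $\eta$. In particular, the net in our proof can be replaced by quantized sparse ReLU networks at the cost of logarithmic factors (Schmidt-Hieber, 2020).

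## A Proofs for the Upper Bounds

Let $p_\star=[e^{g_\star}]$ attain $\eta$, and let $P_\star$ be its law. Then $p_\star\le e^\Delta$. Wherever $p_0>2p_\star$, we have $p_0\le2(p_0-p_\star)^2/p_\star$. Hence

$$P_0(p_0>2p_\star)\le2\eta.\tag{3}$$

### A.1 A Single Classification

**Lemma 1.** *Assume Condition 1. Fix $1\le w\le e^{L-1}$, $t>0$ and $k\le n$, and let $\hat D=D_{\hat g,\hat c}=\mathsf{Fit}(w,t)$. Put $\tau=t[w]$ and $\delta=\eta+11H(1/k+t/m)$. With probability at least $1-2e^{-2H}$,*

*(a)* $P_0(\hat D\le\frac12,\ p_0\ge3\tau)\le15\delta$;

*(b)* $\int\tau\,\mathbf 1\{\hat D>\frac12,\ p_0\le\tau/3\}\le15\delta$;

*(c)* $h^2(p_0,[e^{\hat g+\hat c}\wedge tw])\le40\delta+8P_0(p_0>\tau)$.

*Proof.* We use the exponential-moment method of Barron and Cover (1991) and Zhang (2006). Let $D^\star=p_0/(p_0+\tau)$, $X(D)=\hat{\mathsf L}(D)-\hat{\mathsf L}(D^\star)$ and $\beta=k\wedge(m/t)$. Define

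$$\mathsf d^2(D)=\int(p_0+\tau)\Big\{(\sqrt D-\sqrt{D^\star})^2+(\sqrt{1-D}-\sqrt{1-D^\star})^2\Big\}.$$

Let $Q$ be the law of a fake. Since $\beta/k\le1$ and $\beta t/m\le1$, Jensen's inequality and $x\le e^{x-1}$ give

$$\mathbb Ee^{-\beta X(D)/2}\le\Big(P_0\sqrt{\tfrac D{D^\star}}\Big)^\beta\Big(Q\sqrt{\tfrac{1-D}{1-D^\star}}\Big)^{\beta t}\le e^{-\beta\mathsf d^2(D)/2}.$$

There are at most $e^{2H}$ candidates $D$. By Markov's inequality, with probability at least $1-e^{-2H}$, all of them satisfy $\mathsf d^2(D)\le X(D)+8H/\beta$.

Round $\log(\int w/\int e^{g_\star})\in[-\Delta,L-1]$ up to a point of $\mathcal C$. This gives a candidate $\bar D=\bar p/(\bar p+\tau)$, where $\bar p=\kappa p_\star$ and $1\le\kappa\le e^{1/n}$. The same two inequalities give

$$\frac1\beta\log\mathbb Ee^{\beta X(\bar D)}\le\int(p_0+\tau)\frac{(D^\star-\bar D)^2}{\bar D(1-\bar D)}=\int\frac{\tau}{p_0+\tau}\frac{(p_0-\bar p)^2}{\bar p}\le\eta+\frac2{n^2}.$$

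Thus $X(\bar D)\le\eta+3H/\beta$ with probability at least $1-e^{-2H}$. Since $X(\hat D)\le X(\bar D)$, we obtain $\mathsf d^2(\hat D)\le\delta$.

Write $\hat D=\sin^2\varphi$ and $D^\star=\sin^2\varphi^\star$, with both angles in $[0,\pi/2]$. The braces in $\mathsf d^2$ equal $2-2\cos(\varphi-\varphi^\star)$. On the sets in (a) and (b), the angles differ by at least $\pi/12$, so this quantity exceeds $1/15$. Both claims follow.

For (c), put $\tilde p=(e^{\hat g+\hat c}\wedge tw)/\int w$. Then $\tilde p=\tau(1\wedge\tan\varphi)^2$ and $p_0\wedge\tau=\tau(1\wedge\tan\varphi^\star)^2$. The function $1\wedge\tan$ is $2$-Lipschitz, and $2-2\cos x\ge8x^2/\pi^2$ for $|x|\le\pi/2$. Therefore

$$\int(\sqrt{\tilde p}-\sqrt{p_0\wedge\tau})^2\le5\delta,\qquad\int(\sqrt{\tilde p}-\sqrt{p_0})^2\le10\delta+2P_0(p_0>\tau).$$

Normalizing a vector at most doubles its distance to a given unit vector. This proves (c). ∎

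### A.2 Proof of Theorem 1

By (1), $\Lambda\ge72$ and $J=|\mathcal A|\le\log_2m$. In particular, $8J^2\le K/\Lambda$. All simulated weights lie in $[1,m^R]$, and the logarithm of the output weight has range at most $\Delta\vee R\log m$. The algorithm is therefore an $(n,m,R)$-procedure.

**Step 1. The good event.** Each round uses fresh data, so Lemma 1 applies conditionally on the past. There are at most $RJ\le2L$ fits. With probability at least $1-4Le^{-2H}\ge1-1/n$, the lemma holds for all of them. We work on this event.

For the fit at level $a\ge\epsilon$, condition (1) and the choice of $K$ give

$$\delta\le\eta+\frac{22RH}n+\frac{11a}{700R}\le\frac a{30R}.$$

Define $F_{r,a}=\{D_{r,a}\le\frac12,\ p_0\ge3aKw_{r-1}\}$. Since $[w_{r-1}]\le w_{r-1}$, Lemma 1(a) yields

$$P_0(F_{r,a})\le\frac a{2R}.\tag{4}$$

**Step 2. The uncovered mass at each level.** We claim that, for $0\le r<R$ and $a\in\mathcal A$,

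$$P_0\Big(\ell_r=a,\ p_0>\frac{12K}\Lambda w_r\Big)\le a.\tag{5}$$

This is trivial for $a=1$. Suppose that $\ell_r(y)=a<1$, and let $s\ge1$ be the first round with $\ell_s(y)=a$. Then $\ell_{s-1}(y)\ge2a$, so $D_{s,2a}(y)\le\frac12$. Unless $y\in F_{s,2a}$,

$$p_0(y)<6aKw_{s-1}(y)\le12aK\Lambda^{s-1}\le\frac{12K}\Lambda w_r(y).$$

Summing (4) at level $2a$ over $s\le r$ proves (5).

**Step 3. Geometric decay of the volume.** We show by induction that

$$\int\ell_r\le\Lambda^{-r},\qquad0\le r<R.\tag{6}$$

The case $r=0$ is clear. Suppose that (6) holds for some $r\le R-2$. Then $[w_r]\ge w_r/2$.

Fix $b\le a$ in $\mathcal A$. Put $S=\{\ell_r=a,\ \ell_{r+1}=b\}$ and $\tau=bK[w_r]$. On $S$ we have $D_{r+1,b}>\frac12$. By Lemma 1(b), the integral of $\tau$ over $S\cap\{p_0\le\tau/3\}$ is at most $b/(2R)\le a$.

On the rest of $S$, the bound $\epsilon\Lambda\ge72$ gives

$$p_0>\frac\tau3\ge\frac{\epsilon Kw_r}6\ge\frac{12K}\Lambda w_r.$$

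By (5), the integral of $\tau$ over this part is at most $3a$. Hence $\int_S\tau\le4a$.

On the other hand, $\tau\ge abK\Lambda^r/2$ on $S$. It follows that $b\,\nu(S)\le8/(K\Lambda^r)$. Summing over the at most $J^2$ pairs $(a,b)$ gives

$$\int\ell_{r+1}\le\frac{8J^2}{K\Lambda^r}\le\Lambda^{-r-1}.$$

**Step 4. The last round.** By (6), $\int\bar w\le R+1\le2R$. In the last fit we therefore have $\tau=t[\bar w]\ge3\epsilon K\bar w$.

Suppose that $\ell_{R-1}(y)=0$, and let $s$ be the first round with $\ell_s(y)=0$. Then $D_{s,\epsilon}(y)\le\frac12$, so $p_0(y)\le\tau(y)$ unless $y\in F_{s,\epsilon}$. If instead $\ell_{R-1}(y)>0$, then $\tau(y)\ge3\epsilon^2K\Lambda^{R-1}\ge3\epsilon^2\Lambda^R$. By (4),

$$P_0(p_0>\tau)\le\frac\epsilon2+P_0(p_0>3\epsilon^2\Lambda^R).$$

The last fit has $\delta\le\epsilon/(60R)+66\epsilon/700\le\epsilon/8$. Lemma 1(c) now gives the first claim. The second follows from (3) and $16\eta\le\epsilon$. ∎

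### A.3 Proof of the Upper Bound in Theorem 2

Here $\eta=0$, and $H\ge CRL$ implies Condition 1. For $R=1$, apply Lemma 1(c) with $w\equiv1$, $k=n$ and $t=e^\Delta$.

For $R\ge2$, let $\epsilon$ be the smallest integer power of two that satisfies (1) and $\epsilon^2\Lambda^R\ge e^\Delta$. If $\epsilon\le1$, apply Theorem 1. Otherwise use $h^2\le2$. In all cases the exceptional event contributes at most $2/n$ to the risk. ∎

### A.4 Proof of Theorem 4

We use the same real points in all preliminary rounds, but only through statistics that do not involve the fakes. These are bounded pairwise comparisons in the spirit of Baraud et al. (2017), which we combine by a maximal lottery (Fishburn, 1984).

We may assume $H\le n$. Let $P_k$ be the empirical measure of the first $k=\lfloor n/2\rfloor$ real points. Put

$$\mathcal F=\{e^{g+c}:g\in\mathcal G,\ c\in\mathcal C\},\qquad\psi(z)=\frac{z-1}{z+1},\qquad\zeta=\frac H{4Rn},\qquad\xi=\eta+\frac Hn.$$

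**Step 1. The procedure.** Start from $u\equiv1$. In each of the first $R-1$ rounds, draw $m$ fakes from $[u]$. Write $\bar f=f\wedge Ku$, and call $f\in\mathcal F$ *admissible* if the average of $(\bar f-1)/u$ over these fakes is at most $\zeta$.

The matrix $P_k\psi(f/f')$ is antisymmetric. By the minimax theorem, some distribution $\pi$ on the admissible functions satisfies

$$\mathbb E_{f\sim\pi}P_k\psi(f/f')\ge0\quad\text{for every admissible }f'.\tag{7}$$

Replace $u$ by $u+\mathbb E_{f\sim\pi}\bar f$. If no function is admissible, leave $u$ unchanged.

In the last round, compute $\mathsf{Fit}(u,KR)$ from the remaining real points and return the estimate of Lemma 1(c). All simulated weights lie in $[1,m^R]$.

**Step 2. Concentration.** The variable $(\bar f-1)/u$ lies in $[-1,K]$ and has mean $(\int\bar f-1)/\int u$. By Hoeffding's inequality and the bound on $m$, all averages in all rounds are within $\zeta$ of their means, with probability at least $1-2e^{-2H}$.

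On this event, any $f_\star\in\mathcal F$ with $e^{-1/n}p_\star\le f_\star\le p_\star$ is always admissible, and such an $f_\star$ exists. By induction, $\int u\le1+2r$ after round $r$, and every admissible $f$ satisfies

$$\int\bar f\le1+2\zeta\int u\le1+\frac Hn.\tag{8}$$

Write $\psi_f=\psi(f/p_\star)$. By Bernstein's inequality, with probability at least $1-e^{-2H}$,

$$P_k\psi_f\le P_0\psi_f+\tfrac1{16}P_0\psi_f^2+CH/n\quad\text{for all }f\in\mathcal F.$$

Cauchy–Schwarz gives $P_0v\le P_\star v+(\eta P_\star v^2)^{1/2}$ for every bounded $v$. Hence

$$P_0\psi_f\le P_\star\psi_f+\tfrac18P_\star\psi_f^2+2\eta,\qquad P_0\psi_f^2\le2P_\star\psi_f^2+\eta.$$

Also $|\psi(f/f_\star)-\psi_f|\le1/n$. Set $\bar\psi=\psi+\psi^2/4$ and take $f'=f_\star$ in (7). In every round we obtain

$$\mathbb E_{f\sim\pi}P_\star\bar\psi(f/p_\star)\ge-C\xi.\tag{9}$$

**Step 3. Progress in one round.** Let $U=\{Ku<4p_\star\}$. The identity $\psi(z)=\frac{z-1}2-\frac{z+1}2\psi(z)^2$ and the bound $\bar\psi\le5/4$ imply $\bar\psi(z)\le\{(z\wedge4)-1\}/2$. Moreover, $\bar\psi(z)\le-5/8$ for $z\le1/15$. Considering $U$ and its complement separately gives

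$$\bar\psi(f/p_\star)\le\tfrac12(\bar f/p_\star-1)-\tfrac18\mathbf 1_U+2\cdot\mathbf 1_U\mathbf 1\{f>p_\star/15\}.$$

Put $v(y)=\pi\{f:f(y)>p_\star(y)/15\}$. By (8) and (9), there is a universal $C'$ such that $P_\star(U)>C'\xi$ implies $P_\star(v\mathbf 1_U)\ge P_\star(U)/32$. In that case,

$$P_\star(U\cap\{v\ge1/64\})\ge P_\star(U)/64.$$

Call the points of this set *raised*. At a raised point, the update multiplies $u$ by at least $K/(60\cdot64)\ge\sqrt K$.

**Step 4. Conclusion.** The sets $U$ decrease from round to round, and $1\le u<e^\Delta$ on $U$. Each point is therefore raised at most $B=\lceil2\Delta/\log K\rceil$ times.

Consider $128B$ consecutive rounds, with $P_\star(U)=x$ at the start and $P_\star(U)=x'>C'\xi$ at the end. The total raised mass is at least $2Bx'$ and at most $Bx$, so $x'\le x/2$. After $128B\lceil\log_2n\rceil\le R-1$ rounds, we thus have $P_\star(U)\le C\xi$.

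The last fit has $\tau=KR[u]\ge Ku/2$, which is at least $2p_\star$ outside $U$. By (3), $P_0(p_0>\tau)\le2\eta+2P_\star(U)\le C\xi$. Since $KR/m\le1/n$, Lemma 1(c) completes the proof. The total failure probability is at most $5e^{-2H}\le1/n$. ∎

### A.5 Proof of Corollaries 1 and 2

For Corollary 1, both arguments of $\Psi_R$ in Theorem 2 have the form $x=n^{\kappa-1+o(1)}$. Hence

$$\log(e^\Delta x^R)=\Delta\{1-(1+o(1))R/R_*\}.$$

In the first case this is eventually positive. In the second it is eventually at most $-\delta\Delta/2$, and $\Delta/\log n\to\infty$. Both claims follow.

For Corollary 2, constants may depend on $(d^\star,\alpha^\star,C_0)$. Put $a=n^{-\alpha^\star/(2\alpha^\star+1)}$. We may assume that $n$ is large and $s^3a^2\log^2n$ is small, since the claim is otherwise trivial.

Let $\mathcal G$ consist of all sums of $s$ members of an $a$-net of $\mathcal H$, applied to arbitrary index sets. Then $\Delta=s$ and $\eta\le Cs^2a^2$, and we may take $H\asymp sna^2$.

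Choose $R=\lceil C_1(1+s/\log n)\rceil$, so that $R\le Cs$. Then (1) holds for some dyadic $\epsilon\asymp s^3a^2\log^2n$. Since $s\le a^{-2/3}$, we have $\Lambda\ge ca^{-2/3}/\log^2n\ge a^{-1/2}$ for large $n$. Thus $\epsilon^2\Lambda^R\ge e^s$ once $C_1$ is large enough in terms of $\alpha^\star$. Theorem 1 applies. ∎

## B Proofs for the Lower Bounds

Our instances have hidden layers that can be uncovered only one per round. This device comes from parallel convex optimization (Nemirovski, 1994) and has also been used for boosting (Karbasi and Larsen, 2024). Here the layers must also stay hidden from the real data and from arbitrary reweightings.

We use the following elementary bound. If $M$ and $M'$ are finite measures with total masses $|M|,|M'|>0$, then draws from their normalizations can be coupled to differ with probability at most

$$\|M-M'\|_1/|M|.\tag{10}$$

### B.1 Proof of the Lower Bound in Theorem 2

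It suffices to bound the risk below by each term separately.

**Step 1. Reduction to a finite space.** Let $\gamma$ be uniform on a finite set $\mathcal X$. Let $(\lambda_\theta)$ be a family of at most $e^H$ positive functions on $\mathcal X$, each with $\max\lambda_\theta/\min\lambda_\theta\le e^\Delta$.

Given $\theta_0$, choose $\phi:[0,1]^d\to\mathcal X$ whose law under $\nu$ is proportional to $\lambda_{\theta_0}\gamma$. Set

$$g_\theta=\log(\max\lambda_\theta/\lambda_\theta)\circ\phi\quad\text{for all }\theta,\qquad p_0=[e^{g_{\theta_0}}].$$

The profile is a function of $\phi(y)$, and this function does not depend on $\theta_0$. We may therefore let the procedure observe $\phi(y)$ itself. Writing $\lambda=\lambda_{\theta_0}$, we have the following problem.

- The real observations have law $\gamma$, whatever $\theta_0$ is.
- A fake with weight $w$ has law proportional to $w\lambda\gamma$.
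- The loss is at least $\inf_{z>0}\gamma\{(z\sqrt{\hat w\lambda}-1)^2\}$.

**Step 2. The terms $H/n$ and $H/(mR)$.** Take $|\mathcal X|\asymp H$ even. The Varshamov–Gilbert bound gives between $e^{cH}$ and $e^H$ sign vectors $\sigma$ on $\mathcal X$ that sum to zero and differ pairwise in at least one eighth of their coordinates. To make the sums zero, append to each codeword its negative.

Put $\lambda_\sigma=1+\delta\sigma$ with $\delta\le1/4$. For any weight, the laws of a fake under $\sigma$ and $\sigma'$ have log-ratio $O(\delta)$. By the chain rule, the Kullback–Leibler divergence between the full transcripts is at most $CmR\delta^2$.

For $\sigma\ne\sigma'$, the function $\log\sqrt{\lambda_\sigma/\lambda_{\sigma'}}$ is at least $\delta$ on a set of measure at least $1/16$, and at most $-\delta$ on another such set. Fix $\hat w$ and $z,z'>0$. Throughout one of these two sets, $z\sqrt{\hat w\lambda_\sigma}$ and $z'\sqrt{\hat w\lambda_{\sigma'}}$ cannot both be within $\delta/4$ of $1$. The two losses therefore sum to at least $\delta^2/256$.

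Fano's inequality (Tsybakov, 2009, Chapter 2) with $\delta^2=c\{1\wedge H/(mR)\}$ now gives

$$\mathfrak M_R\ge c\{1\wedge H/(mR)\}.\tag{11}$$

For the other term, fix one map $\phi$ with law $\gamma$, and use $g_\sigma=\frac12+\log(1+\delta\sigma)\circ\phi$. The simulator then carries no information about $\sigma$. The laws of the real sample have pairwise divergence at most $Cn\delta^2$, and the targets are separated by $c\delta^2$ in $h^2$. Fano's inequality gives $\mathfrak M_R\ge c(1\wedge H/n)$.

**Step 3. The layered instance.** By (11), we may assume $H\le mR$. Let $\mathbb F$ be the field with $2^b$ elements, where $b=\lceil C_1L\rceil$ and $C_1$ is large. Put

$$G=\Big\lfloor\frac H{2bR+1}\Big\rfloor\asymp\frac H{RL},\qquad K=\frac{1000mR}G,\qquad\mathcal X=\{1,\dots,G\}\times\mathbb F.$$

Then $1000\le K\le1000mR$. We call $\{j\}\times\mathbb F$ the $j$th *group*. Let $\mu$ be the largest integer power of two not exceeding

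$$\frac14\wedge\frac{e^\Delta}K\quad(R=1),\qquad\frac14\wedge\Big(\frac{e^\Delta}{401RK^R}\Big)^{1/2}\quad(R\ge2).$$

Since $K\asymp R^2Lm/H$ and $401R\le C^R$, it remains to prove $\mathfrak M_R\ge c\mu$. If $\mu<4/K$, this follows from (11). Assume therefore that $\mu\ge4/K$.

A *random set of density* $\rho$ is a set $T=uE+u'$, where $E\subset\mathbb F$ is fixed with $|E|=\rho2^b$, and $(u,u')$ is uniform on $\mathbb F^\times\times\mathbb F$. Two distinct points of $E$ are mapped to a uniform pair of distinct points. Hence, for a fixed weight $w$ with mean $\bar w$ on $\mathbb F$, its mean on $T$ has expectation $\bar w$ and variance at most $e^{2L}\bar w^2/|T|$. By Chebyshev's inequality,

$$\mathbb P\Big(\text{the mean of }w\text{ on }T\text{ lies outside }[\tfrac12\bar w,\tfrac32\bar w]\Big)\le\frac{4e^{2L}}{\rho2^b}.\tag{12}$$

Let $\alpha$ be the integer power of two in $(1/(200R),1/(100R)]$. In each group, independently, draw

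- independent random sets $T_1,\dots,T_{R-1}$ of density $\alpha$;
- an independent random set $T_R$ of density $\mu$;
- an independent number $s$, uniform on $\{1,4\}$.

On that group, define

$$\lambda=\sum_{i=1}^{R-1}\frac{\mu K^{R+1-i}}\alpha\mathbf 1_{T_i}+K\mathbf 1_{T_R^c}+\frac s\mu\mathbf 1_{T_R}.$$

The sets $T_1,\dots,T_{R-1}$ attract the fakes in successive rounds. The set $T_R$ is a hole, which will be found too late to measure its depth $s$.

There are at most $2^{G(2bR+1)}\le e^H$ possible functions $\lambda$. We always have $\min\lambda\ge1/\mu$. Also $\max\lambda\le K$ if $R=1$, and $\max\lambda\le401R\mu K^R$ if $R\ge2$. Thus Step 1 applies.

**Step 4. The procedure does not learn $s$.** Fix a group $j$. Define an *ideal run* by leaving the other groups unchanged and, in round $r$, replacing $\lambda$ on group $j$ by

$$\lambda^r=\sum_{i\le r\wedge(R-1)}\frac{\mu K^{R+1-i}}\alpha\mathbf 1_{T_i}+\begin{cases}K,&r<R,\\K\mathbf 1_{T_R^c},&r=R.\end{cases}$$

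The ideal run never uses the value of $s$ in group $j$. Its weights in round $r$ are independent of the sets $T_r,\dots,T_R$ of that group.

Call a weight in round $r$ *balanced* if its means on all these sets lie in $[\frac12\bar w,\frac32\bar w]$, where $\bar w$ is its mean on the group. Apply (12) to the at most $mR^2$ pairs of a weight and a set. Since $m,R\le e^L$ and $C_1$ is large, all weights of the ideal run are balanced with probability at least $0.99$.

Let $\langle\cdot\rangle$ denote the mean on group $j$. For a balanced weight in round $r<R$,

$$\langle w\lambda\rangle\ge\tfrac12\mu K^{R+1-r}\bar w,\qquad\langle w|\lambda-\lambda^r|\rangle\le\tfrac32\bar w\sum_{i=r+1}^R\mu K^{R+1-i}\le3\mu K^{R-r}\bar w.$$

The term $i=R$ uses $|s/\mu-K|\le K$. For a balanced weight in round $R$,

$$\langle w\lambda\rangle\ge K(1-\tfrac32\mu)\bar w\ge\tfrac58K\bar w,\qquad\langle w|\lambda-\lambda^R|\rangle\le6\bar w.$$

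In both cases, $\langle w|\lambda-\lambda^r|\rangle\le(10/K)\langle w\lambda\rangle$.

Couple the true and ideal runs draw by draw, using (10). As long as they agree, a balanced weight causes a disagreement with probability at most $10/K$ times the probability that the true draw falls in group $j$. Let $N_j$ be the number of true fakes in that group. Then

$$\mathbb P(\text{the runs differ})\le0.01+\frac{10}K\mathbb EN_j.$$

Since $\sum_jN_j=mR$, the average of this bound over $j$ is $0.02$.

**Step 5. The resulting loss.** Define the loss in group $j$ by

$$\mathcal L_j=\inf_{z>0}\big\langle(z\sqrt{\hat w\lambda}-1)^2\big\rangle.$$

The total loss is at least the average of the $\mathcal L_j$.

The set $V=\bigcup_{i<R}T_i$ has density at most $1/100$. By Markov's inequality, with probability at least $0.98$, both $T_R\setminus V$ and $T_R^c\setminus V$ have density at least $\mu/2$. Suppose this is so.

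Fix $\hat w$ and $z_1,z_4>0$. Let $A_s=z_s\sqrt{\hat w\lambda}$, computed with the value $s\in\{1,4\}$. The ratio $A_4/A_1$ equals $z_4/z_1$ on $T_R^c\setminus V$ and $2z_4/z_1$ on $T_R\setminus V$. These two numbers cannot both lie in $[9/11,11/9]$. Hence $|A_1-1|\vee|A_4-1|>1/10$ throughout one of the two sets. It follows that $\mathcal L_j\ge\mu/400$ for at least one value of $s$.

In the ideal run, $s$ is independent of $\hat w$ and the sets jointly. There we have $\mathcal L_j\ge\mu/400$ with probability at least $0.49$. By Step 4, this probability in the true run is at least $0.47$ on average over $j$. The Bayes risk is therefore at least $\mu/1000$. ∎

### B.2 Proof of Theorem 3

Put $K=C_2mR$ and $A=C_2L$, where $C_2$ is large, and let $\rho^2=1/(1+2L)$. Choose the constant in the theorem large in terms of $C_2$, so that $20K^{R+1}\le e^\Delta\le e^L$. On $\mathbb R^{d_\phi}$, let

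$$\gamma=N(0,I),\qquad\gamma_u=N(\rho u,(1-\rho^2)I).$$

**Step 1. A fixed weight cannot suppress a random shift.** Let $u\sim\gamma$, and let $w$ be a fixed weight. We claim that

$$\mathbb E\,\gamma_u(w)=\gamma(w),\qquad\mathbb E\frac1{\gamma_u(w)}\le\frac e{\gamma(w)}.\tag{13}$$

The first identity is immediate. For the second, put $F(u)=\log\gamma_u(w)$. Its gradient is $\rho/\sqrt{1-\rho^2}$ times the mean of a law whose density with respect to $\gamma$ is at most $e^L$. By the Gibbs variational inequality, that mean has norm at most $\sqrt{2L}$. Thus $F$ is $1$-Lipschitz.

Gaussian concentration gives $\mathbb Ee^{\pm(F-\mathbb EF)}\le e^{1/2}$. Multiplying the two bounds proves (13).

**Step 2. The instance.** Draw $u_1,\dots,u_{R+1}$ independently from $\gamma$. For every $x>0$, the singular values of the matrix with these rows are within $\sqrt{R+1}+x$ of $\sqrt{d_\phi}$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). They therefore lie in $[\sqrt{d_\phi}/2,2\sqrt{d_\phi}]$ on an event $\mathcal E$ of probability at least $0.999$.

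On $\mathcal E$, let $\theta$ be the least-norm solution of $\rho\,\theta^\top u_i=-2A$ for all $i$. Since $R\le L$ and $d_\phi\ge CL^5$,

$$\|\theta\|_2\le\frac{4A\sqrt{R+1}}{\rho\sqrt{d_\phi}}\le\frac1{\sqrt{4A}}.$$

Inside the ball of radius $4\sqrt{d_\phi}$, define $E_0=\{|\theta^\top x|\le1\}$ and $E_1=\{\theta^\top x\le-A\}$. Gaussian tail bounds give $\gamma(E_0^c)\le e^{-A}$ and $\gamma_{u_i}(E_1^c)\le e^{-A}$.

Choose $\phi$ with values in $E_0\cup E_1$ whose law under $\nu$ is proportional to

$$M=\sum_{i=1}^{R+1}K^{R+2-i}\mathbf 1_{E_1}\gamma_{u_i}+e^{-\theta^\top x}\mathbf 1_{E_0}\gamma.$$

The measure $e^{\theta^\top x}M$ equals $\mathbf 1_{E_0}\gamma$ plus a measure on $E_1$ of mass at most $e^{L-A}$. This has three consequences:

- $p_0\le20K^{R+1}\le e^\Delta$;
- $P_0(\phi\in E_1)\le0.01$;
- the law of $\phi(Y_1)$ is within $3e^{L-A}$ of $\gamma$ in total variation.

**Step 3. The ideal run.** Add a round $R+1$ consisting of one draw with the output weight $\hat w$. In the ideal run, the real observations have law $\gamma$, and round $r$ uses

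$$M^r=\sum_{i\le r}K^{R+2-i}\gamma_{u_i}$$

in place of $M$. Its weights in round $r$ are independent of $u_r,\dots,u_{R+1}$.

On $\mathcal E$, (10) shows that a true and an ideal draw with weight $w$ in round $r$ can be coupled to differ with probability at most

$$e^{L-A}+\frac{\sum_{i>r}K^{R+2-i}\gamma_{u_i}(w)+e\,\gamma(w)}{K^{R+2-r}\gamma_{u_r}(w)}.$$

By (13) and independence, the fraction has expectation at most $13/K$ in the ideal run. On $\mathcal E$, the last ideal draw falls outside $E_1$ with probability at most $e^{L-A}$. Hence the probability that $\mathcal E$ holds and the last true draw falls outside $E_1$ is at most

$$(mR+1)\Big(\frac{13}K+e^{L-A}\Big)+(3n+1)e^{L-A}\le0.005.$$

Here we used $n,mR\le e^L$ and took $C_2$ large.

Some realization in $\mathcal E$ therefore satisfies $\mathbb E\,\hat P(\phi\notin E_1)\le0.01$, where $\hat P$ has density $\hat p$. For this realization, Cauchy–Schwarz on $E_1$ and on its complement gives

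$$\mathbb E\int\sqrt{p_0\hat p}\le\sqrt{P_0(\phi\in E_1)}+\sqrt{\mathbb E\,\hat P(\phi\notin E_1)}\le0.2.$$

Thus $\mathbb E\,h^2(p_0,\hat p)\ge1.6$. ∎
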